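\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pv}{\mathsf{p}}
\newcommand{\hP}{\hat P}
\newcommand{\hQ}{\hat Q}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{setting}{Setting}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Lower Bounds for Kernel Learning with Unequal Sample Sizes\\ via Sample Spacings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
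\maketitle

\begin{abstract}
Kernel two-sample tests are often trained by maximizing a signal-to-noise ratio for the Maximum Mean Discrepancy (MMD). For sample sizes $n_X\le n_Y$, Wei, Jalali and Sutherland reweight this criterion to match the asymptotic variance. Assuming a variance floor and enough regularization, they prove a guarantee governed by the harmonic mean of the two sizes. We show that no such guarantee holds under weak regularization, where surplus data make the learned test worse. For the linear kernel on the output of a ReLU network, and against every small bounded perturbation of the density, the effective sample size is at most of order $\max\{n_X^2/n_Y,\log n_X\}$. This is sharp up to a logarithm. At $n_Y=n_X^2$, detecting a perturbation of size $\eps$ takes a sample exponential in $\eps^{-2}$, while the unweighted criterion needs about $\eps^{-2}$ points. We determine how much regularization removes the loss, and show that Gaussian deep kernels collapse by the same mechanism. A second obstruction remains with unlimited training data: the smallest maximizer of the population criterion over all kernels is consistent against every alternative if and only if $n_Y=O(n_X^2)$.
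\end{abstract}

\section{Introduction}

A two-sample test receives $n_X$ observations from $P$ and $n_Y$ from $Q$, and must decide whether $P=Q$. It should reject with probability at most $\alpha$ when the distributions agree, and as often as possible otherwise. One sample is frequently much cheaper than the other, as when a few real images are compared with the output of a generative model. We take $n_X\le n_Y$ throughout.

The power of a test based on the maximum mean discrepancy \citep{gretton} depends heavily on its kernel. \citet{sutherland} and \citet{liu} learn the kernel on a training set, by maximizing the ratio of the estimated squared MMD to its estimated standard deviation. They then run a permutation test on fresh data. Their criterion was derived for $n_X=n_Y$.

\citet{wei} remove this restriction. They find the limiting distributions of the MMD estimator for arbitrary sample sizes, including regimes like $n_Y=n_X^2$, and obtain a criterion in which the variance under $Q$ is discounted by $n_X/n_Y$. They also show that the uniform convergence theorem of \citet{liu} carries over, with the harmonic mean of $n_X$ and $n_Y$ as the sample size. That theorem needs the variance to be bounded away from zero and the regularizer to decay slowly. The first condition fails as $P$ approaches $Q$, and the regularizer in their experiments is $10^{-8}$. It is thus natural to ask whether the harmonic mean still governs the method without these conditions.

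Other results on unequal samples give no reason to doubt it. For a fixed kernel, the minimax rate of MMD estimation is $n_X^{-1/2}+n_Y^{-1/2}$ \citep{tolstikhin,cribeiro}, and the exact variance of the usual estimator decreases in both sample sizes \citep{zhong}. In discrete closeness testing, a large second sample reduces the size needed for the first \citep{bv}.

This paper shows that the answer is no. With weak regularization, the effective sample size of the reweighted method is $n_X^2/n_Y$ up to logarithms, and so \emph{decreases} as the larger sample grows. The lower bound holds for every network architecture of fixed size beyond a minimal width, every approximate maximizer of the criterion, and every alternative with likelihood ratio close to one. We give matching upper bounds, which also track the regularizer, and show that equal weights avoid the loss while using all of the data. Finally, we show that $n_Y\asymp n_X^2$ is exactly the last regime in which the population criterion gives a consistent test. We know of no earlier lower bound for MMD kernel selection that worsens with the larger sample size.

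Two older ideas lie behind the constructions. The first is \emph{data piling} \citep{ahn}, in which a discriminant maps a whole training class to one value. Here no high dimension is needed, because one gap between neighbouring points of the smaller sample is enough. The second is that the permutation variance of a difference of means weights the two populations in the opposite way to its sampling variance \citep{romano,chung}.

\section{Preliminaries}

We abbreviate $n=n_X$, $m=n_Y$, $r=m/n\ge1$ and $L=\log n$. Limits are as $n\to\infty$. We write $a\ll b$ for $a/b\to0$, and $a\lesssim b$ for $a=O(b)$. The mean of $f$ under $P$ is $Pf$, and $\hP,\hQ$ are the empirical distributions.

\subsection{MMD-based tests}

Let $k$ be a bounded kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H$. Let $\Delta=\mu_P-\mu_Q\in\mathcal H$ be the difference of the mean embeddings, so that $\MMD=\|\Delta\|$. If $\hat\Delta$ is its empirical version and $\hat C_X,\hat C_Y$ are the empirical covariance operators, then the usual unbiased estimator of $\MMD^2$ is
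\begin{equation}\label{eq:U}
U=\|\hat\Delta\|^2-\frac{\tr\hat C_X}{n-1}-\frac{\tr\hat C_Y}{m-1}.
\end{equation}
For an $n$-subset $I$ of the pooled indices, let $U_I$ be this statistic with $I$ as the first sample. Let $I_0$ be the true first sample. The permutation $p$-value $\pv$ is the fraction of subsets with $U_I\ge U_{I_0}$. The test rejects when $\pv\le\alpha$, for a fixed $\alpha\in(0,1)$. If $P=Q$, then $\Pr(\pv\le t)\le t$ for all $t$.

\subsection{Power maximization}

Let $\zeta_X=\Var_P\Delta$ and $\zeta_Y=\Var_Q\Delta$, with plug-in estimates $\hat\zeta_X=\Var_{\hP}\hat\Delta$ and $\hat\zeta_Y=\Var_{\hQ}\hat\Delta$. For a weight $w\in[1/r,1]$ and a regularizer $\lambda>0$, define
\[
J_w(k)=\frac{\MMD^2}{2\sqrt{\zeta_X+w\zeta_Y}},
\qquad
\hat J(k)=\frac{U}{2\sqrt{\hat\zeta_X+w\hat\zeta_Y}+\lambda}.
\]
The criterion of \citet{wei} has $w=1/r$, which we call \emph{ratio weights}. The earlier criterion corresponds to \emph{equal weights}, $w=1$.

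\subsection{Witness kernels}

A real feature $f$ defines the \emph{witness kernel} $k_f(x,y)=f(x)f(y)$. Tests built on a learned scalar feature are studied by \citet{wits,automl}, and include classifier tests \citep[Section 4]{liu}. Write $\hat\delta=\hP f-\hQ f$, and let $\hat v_X,\hat v_Y$ be the variances of $f$ under $\hP,\hQ$. Then
\begin{equation}\label{eq:Jf}
\hat J(k_f)=\frac{\hat\delta^2-\hat v_X/(n-1)-\hat v_Y/(m-1)}{2|\hat\delta|\sqrt{\hat v_X+w\hat v_Y}+\lambda}.
\end{equation}
The permutation test is unchanged if $f$ is replaced by $af+b$ with $a\ne0$. As far as the population criterion is concerned, no other kernels are needed.

\begin{proposition}\label{prop:witness}
If $\Delta\neq0$ and $f=\Delta/\|\Delta\|$, then $k-k_f$ is positive semi-definite, and $k_f$ has the same $\MMD$, $\zeta_X$ and $\zeta_Y$ as $k$.
\end{proposition}
\begin{proof}
The kernel $k_f$ results from projecting the feature map onto the span of $\Delta$. This projection leaves $\Delta$ unchanged.
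\end{proof}

We study the following procedure, under the usual measurability conventions.

\begin{setting}\label{set:basic}
$\cF$ is a fixed class of functions $\cX\to[0,1]$, and $\bar\cF=\{af+b:f\in\cF,\ a,b\in\R\}$ has finite pseudo-dimension. The quantities $P,Q,m,w,\lambda$ may depend on $n$. On training samples of sizes $(n,m)$ we choose any $\hat f\in\cF$ with $\hat J(k_{\hat f})\ge\frac12\sup_{f\in\cF}\hat J(k_f)$, whenever the supremum is positive. We then run the permutation test with $k_{\hat f}$ on independent samples of sizes $(n,m)$. Its overall rejection probability is $\pi_n$.
\end{setting}

\begin{setting}\label{set:local}
In Setting~\ref{set:basic}, suppose also that $\cX=\R^d$, and that the indicator of each slab $\{a<x_1<b\}$ is a pointwise limit of members of $\cF$. Suppose that $x_1$ has no atoms under $Q$, and that $|dP/dQ-1|\le\eps\le1/2$.
\end{setting}

The conditions on $\cF$ hold for every fully connected ReLU architecture with at least four units in its first hidden layer and output clipped to $[0,1]$. Four units make a trapezoid, and the pseudo-dimension is finite \citep{bhlm}. In Setting~\ref{set:local} every function has comparable variances under $P$ and $Q$, so the weight $w$ changes the population criterion by at most a constant factor.

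\section{Power of the learned test}

Our bounds depend on the weight and the regularizer through the single number
\[
R=\max\Bigl\{1,\ \min\Bigl\{\frac1w,\ \frac{L^3}{n^3\lambda^2}\Bigr\}\Bigr\}.
\]
Equal weights always give $R=1$. Ratio weights give $R=r$ whenever $\lambda\le L^{3/2}/(n\sqrt m)$.\footnote{For $n=1000$ and $m=8000$, the largest training sizes used by \citet{wei}, this bound is about $2\times10^{-4}$.} We will see that the effective sample size is $n/R$.

\subsection{The lower bound}

The indicator of a gap in the smaller sample has $\hat v_X=0$. Only the discounted variance then remains in the denominator of \eqref{eq:Jf}, and the feature scores well even when $P=Q$.

\begin{proposition}\label{prop:gap}
In Setting~\ref{set:local}, suppose $R>1$. There is a universal $c>0$ such that, with probability tending to one, some slab $A$ has $\hat J(k_{\one_A})\ge c\sqrt{RL/n}$.
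\end{proposition}

By contrast, Cauchy--Schwarz gives $\MMD^2\le\sqrt{\chi^2(Q\|P)\,\zeta_X}$, so every kernel has $J_w\le\eps$. This mismatch does not yet bound the power, since a network can fit the gap and the true signal at the same time. Our main result is that doing so cannot help.

\begin{theorem}\label{thm:lower}
In Setting~\ref{set:local}, suppose $R\gg L$ and $\eps^2\ll1/L$.
\begin{enumerate}[label=(\roman*)]
\item If $\eps^2\ll R/n$, then $\limsup\pi_n\le\alpha$.
\item If $\cF$ is $\{0,1\}$-valued, it suffices that $\eps^2\ll RL/n$. The conclusion then holds for every level-$\alpha$ test that sees the test data only through $\hat f$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:lower}, has two steps. We first show that any feature scoring within a constant factor of the gap must have a tall spike on a set of probability about $L/n$. A fresh sample of size $n$ hits that set about $L$ times. We then use the Littlewood--Offord inequality to show that the noise from these hits hides whatever signal the rest of the feature carries.

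\begin{remark}
If the output is not clipped and $\cF$ is closed under scaling, then part (i) holds with $R=1/w$ for every $\lambda$. Scaling up the gap feature makes $\lambda$ negligible, and the case $R=1/w$ of the proof does not use boundedness.
\end{remark}

\subsection{A matching upper bound}

Let $\delta_*=\sup_{f\in\cF}|Pf-Qf|$ be the largest signal available in the class.

\begin{theorem}\label{thm:upper}
In Setting~\ref{set:local}, suppose that $\cF$ is $\{0,1\}$-valued or that $\lambda\ge\sqrt{L/n}\,(\log m)/m$. If $\delta_*^2\gg RL/n$, then $\pi_n\to1$.
\end{theorem}

This is proved in Appendix~\ref{app:upper}. To compare the two theorems, fix $Q$ and a function $h$ with $|h|\le1$, $Qh=0$, and $Q(hf)\ne0$ for some $f\in\cF$. The alternatives
\begin{equation}\label{eq:alt}
dP=(1+\eps h)\,dQ
\end{equation}
have $\delta_*\asymp\eps$. For $L\ll R\le n/L^2$, the detection boundary of every binary class in Setting~\ref{set:local} is therefore exactly $\eps^2\asymp RL/n$. For real-valued classes, with $\lambda$ as in Theorem~\ref{thm:upper}, it lies between $R/n$ and $RL/n$.

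\subsection{Gaussian deep kernels}

The gap also affects kernels of higher rank. Fix $\ell\ge1$. For $\phi\in\cF^\ell$, let $k^\phi(x,y)=\exp(-\|\phi(x)-\phi(y)\|^2/2)$, and choose any $\hat\phi$ with $\hat J(k^{\hat\phi})\ge\frac12\sup_\phi\hat J(k^\phi)$.

\begin{theorem}\label{thm:collapse}
In Setting~\ref{set:local}, suppose $R\gg L^\ell$ and $\eps^2\ll RL/n$. Then, with probability tending to one,
\[
\sum_{a=1}^\ell\Var_Q\hat\phi_a\lesssim\frac{L^{2\ell+2}}{n}.
\]
If also $\cF$ takes values in a fixed finite set and $\eps\ll L^{-\ell-1}$, then every level-$\alpha$ test that sees the test data only through $\hat\phi$ has power at most $\alpha+o(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:collapse}. With ratio weights, weak regularization and $m\ge n^2$, the first conclusion applies even to fixed alternatives: the learned representation becomes asymptotically constant.

\subsection{Regularization against arbitrary alternatives}

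By Theorem~\ref{thm:upper}, taking $\lambda\ge(L/n)^{3/2}$ removes the loss when the likelihood ratio is bounded. In general much more is needed. Let
\[
R'=\max\Bigl\{1,\ \min\Bigl\{\frac1w,\ \frac1{n\lambda^2}\Bigr\}\Bigr\}.
\]

\begin{proposition}\label{prop:worst}
Assume Setting~\ref{set:basic}.
\begin{enumerate}[label=(\roman*)]
\item If $\lambda\ge(L/n)^{3/2}$ and $\delta_*^2\gg R'L^2/n$, then $\pi_n\to1$.
\item Let $\cF$ consist of the two coordinate functions on $[0,1]^2$, and let $\alpha\le0.3$. If $0<\delta\le1/4$ and $1/n\ll\delta^2\ll R'/n$, then there are $P,Q$ with $\delta_*=\delta$ for which $\pi_n\to0$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:upper}. For large $r$, ratio weights are thus safe in the worst case only when $\lambda$ is at least about $n^{-1/2}$. At the detection boundary this is as large, up to logarithms, as the other term in the denominator of \eqref{eq:Jf}.

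The kernel selected in part (ii) has $\zeta_X=0<\zeta_Y$. \citet[Section 5]{wei} ask when these two variances must vanish together. The example shows that their question affects power, since ratio weights reward a kernel for which only $\zeta_X$ vanishes.

\subsection{Unlimited training data}

Now suppose $P\ne Q$ are known during training, with densities $p,q$, and maximize $J_w$ over all bounded kernels. The optimal feature has the form found by \citet{automl}. Put
\[
f_w=\frac{p-q}{p+wq},\qquad T_w=\int\frac{(p-q)^2}{p+wq}.
\]
For a feature $f$ with $\delta=Pf-Qf$, Cauchy--Schwarz gives
\[
\delta^2\le T_w\min_c\int(f-c)^2(p+wq)=T_w\Bigl(\Var_Pf+w\Var_Qf+\frac{w\delta^2}{1+w}\Bigr),
\]
with equality exactly when $f$ is an affine function of $f_w$ almost everywhere. By Proposition~\ref{prop:witness}, every maximizing kernel is the witness kernel of such a feature plus a kernel with zero MMD. In this sense $k_{f_w}$ is the smallest maximizer.

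\begin{theorem}\label{thm:pop}
Let $\alpha\le0.09$, and let $m=m(n)\ge n$. The permutation test with kernel $k_{f_{1/r}}$ is consistent against every fixed pair $P\ne Q$ if and only if $m=O(n^2)$. Otherwise there is a fixed pair, at total variation distance above $0.9$, whose power tends to zero along a subsequence. The test with kernel $k_{f_1}$ is consistent for every $m(n)$.
\end{theorem}

The proof is in Appendix~\ref{app:pop}. No overfitting is involved. The criterion discounts the variance under $Q$, but that variance sets the permutation threshold, because almost all of the pooled sample comes from $Q$.

\section{Comparison of tests}

Consider the alternatives \eqref{eq:alt}, with $m=n^{1+a}$ for a fixed $a>0$ and $\lambda=n^{-3/2}r^{-3/4}$. This regularizer satisfies the hypothesis of Theorem~\ref{thm:upper} and gives $R=1/w$. Theorems~\ref{thm:lower} and~\ref{thm:upper} then yield the following table. For a given $a$, the two methods share the class, data, regularizer and permutation test, and differ only in $w$.

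\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc}
\hline
\textbf{Method} & Power at most $\alpha+o(1)$ & Power tends to one\\
\hline
Ratio weights, $a<1$ & $\eps^2\ll n^{a-1}$ & $\eps^2\gg n^{a-1}\log n$\\
Ratio weights, $a\ge1$ & $\eps^2\ll1/\log n$ & no guarantee\\
Equal weights, any $a$ & $\eps^2\ll1/n$ & $\eps^2\gg(\log n)/n$\\
\hline
\end{tabular}
\end{center}

The bottom left entry holds for every valid test, since $\chi^2(P^n\|Q^n)\le e^{n\eps^2}-1$. Equal weights are therefore optimal up to a logarithm. Discarding the surplus altogether, and taking $\lambda=(L/n)^{3/2}$, also attains the last row.

These results do not contradict the experiments of \citet{wei}, where $r\le8$. Their two procedures also differ in the size of the test sample, so that comparison does not isolate the weights.

\section{Conclusion}

We have shown that the harmonic mean guarantee for kernel learning cannot be extended to weak regularization. There, the weights that describe the variance of a fixed kernel's statistic cost a factor $n_Y/n_X$ in effective sample size when used to select a feature. They can also destroy consistency beyond $n_Y\asymp n_X^2$, even with unlimited training data. Using every observation while weighting the two variances equally avoids both losses.

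Some questions remain. For real-valued features, our two main bounds differ by a factor $\log n$. For Gaussian deep kernels with continuous outputs, we prove collapse but do not bound the power, since a nearly constant representation can still carry information. Finally, our theorems concern approximate global maximizers in a fixed class. We do not know how often gradient training with early stopping finds the gaps.

\appendix

\section{Uniform deviations and a power bound}\label{app:tools}

In all proofs, $n$ is sufficiently large. The next result is Theorem 6 of \citet{mp}, applied to $g$ and $1-g$.

\begin{lemma}\label{lem:mp}
Let $\mathcal G$ be a class of $[0,1]$-valued functions whose restriction to any $2n$ points has a $1/n$-net of size at most $e^H$ in the maximum norm. Let $\gamma\ge C(H+\log n)/n$, where $C$ is a universal constant. With probability at least $1-2/n$, every $g\in\mathcal G$ satisfies
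\[
|\hP g-Pg|\le\sqrt{\gamma\Var_{\hP}g}+\gamma.
\]
\end{lemma}

Write $u_t$ for a function $u$ clipped to $[-t,t]$.

\begin{lemma}\label{lem:dev}
In Setting~\ref{set:basic}, let $\gamma_n=C_0(\log n)/n$ for a large constant $C_0$ depending on $\cF$. With probability tending to one, for all $u\in\bar\cF$, $t>0$ and $j\in\{1,2\}$,
\begin{gather}
|\hP u_t-Pu_t|\le2\sqrt{\gamma_n\hP u_t^2}+2t\gamma_n,\label{eq:A1}\\
P|u_t|^j\le2\hP|u_t|^j+6t^j\gamma_n,\qquad \hP|u_t|^j\le2P|u_t|^j+6t^j\gamma_n,\label{eq:A2}\\
|\hP(u>t)-P(u>t)|\le\sqrt{\gamma_n\hP(u>t)}+\gamma_n,\label{eq:A3}\\
(\hP u-Pu)^2\le50\gamma_n(\Var_{\hP}u+\Var_Pu).\label{eq:A4}
\end{gather}
The same holds for $Q$ and $\hQ$, with $\gamma_m\le\gamma_n$ in place of $\gamma_n$.
\end{lemma}

\begin{proof}
Compose $\bar\cF$ with each of the maps $s\mapsto\one\{s>0\}$, $\min(s_+,1)$ and $\min(s_+,1)^2$. A nondecreasing map does not increase pseudo-dimension, and finite pseudo-dimension gives $H\lesssim\log n$ \citep[Theorems 11.3 and 12.2]{ab}. Lemma~\ref{lem:mp} thus applies to all three classes, and gives \eqref{eq:A3} directly. Applying it to the positive and negative parts of $u_t/t$ gives \eqref{eq:A1}. Since $\Var_{\hP}g\le\hP g$, its bound is at most $\hP g/2+3\gamma_n/2$, which gives \eqref{eq:A2}.

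For \eqref{eq:A4}, shift $u$ so that $\hP u=0$. Let $W=Pu^2+\hP u^2$, which we may assume is positive. Using $|u-u_t|\le u^2/t$ and \eqref{eq:A1} with $t=\sqrt{W/\gamma_n}$, we get $|Pu|\le5\sqrt{\gamma_nW}$. Now substitute $W=\Var_Pu+\Var_{\hP}u+(Pu)^2$ and use $25\gamma_n\le1/2$.
\end{proof}

The following is a simple case of the moment approach to permutation tests \citep{kim}.

\begin{lemma}\label{lem:power}
Let $f$ be fixed, with $\delta=Pf-Qf\ne0$ and $v=\Var_Pf+\Var_Qf$. The test with kernel $k_f$ satisfies
\[
\Pr(\pv>\alpha)\le\frac1\alpha\Bigl(\frac{28v}{n\delta^2}+\frac{16}n\Bigr).
\]
\end{lemma}

\begin{proof}
For a uniformly random $I$, we have $\E\pv\le\Pr(U_{I_0}\le\delta^2/8)+\Pr(U_I>\delta^2/8)$. The first event requires either $(\hat\delta-\delta)^2\ge\delta^2/4$ or $\hat v_X/(n-1)+\hat v_Y/(m-1)\ge\delta^2/8$. Both left-hand sides have mean at most $v/n$, so this event has probability at most $12v/(n\delta^2)$.

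Next, $U_I$ is at most the squared difference of the permuted means. Given the pooled feature values $z_i$, that square has mean $1/n+1/m$ times the average of $(z_i-z_j)^2/2$ over $i\ne j$. Its unconditional mean is therefore at most $2(v+\delta^2)/n$. Apply Markov's inequality to this square, and then to $\pv$.
\end{proof}

In Appendices~\ref{app:lower} and~\ref{app:upper} we write $\gamma=\gamma_n\asymp L/n$, and assume the training data satisfy Lemma~\ref{lem:dev}.

\section{Proof of the lower bound (Theorem~\ref{thm:lower})}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
The largest spacing of $n$ uniform points is $(1+o_P(1))L/n$ \citep{darling}, and the two outer spacings are $O_P(1/n)$. So, with probability tending to one, the first sample misses an open slab $A$ with $P(A)\ge L/(2n)$. Then $Q(A)\ge L/(3n)$. The second sample is independent of $A$, so Chebyshev's inequality gives $\beta:=\hQ(A)\ge L/(4n)$ with probability tending to one.

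For $f=\one_A$ we have $|\hat\delta|=\beta$, $\hat v_X=0$ and $\hat v_Y\le\beta$. Since $m\beta\to\infty$, \eqref{eq:Jf} gives
\[
\hat J(k_{\one_A})\ge\frac{\beta^2/2}{2\beta\sqrt{w\beta}+\lambda}
\gtrsim\min\Bigl\{\sqrt{\frac L{nw}},\ \frac{L^2}{n^2\lambda}\Bigr\}=\sqrt{\frac{RL}n}.\qedhere
\]
\end{proof}

The criterion is continuous in the feature's values on the sample, so also $\hat J(k_{\hat f})\gtrsim\sqrt{R\gamma}$. For the rest of this appendix, $r\ge R\gg L$. Hence $n\gamma_m=C_0(L+\log r)/r\to0$, and in particular $\gamma_m\ll\gamma$.

\begin{lemma}[Shape of the learned feature]\label{lem:shape}
In Setting~\ref{set:local}, suppose $R\gg L$, $\eps\to0$ and $\eps^2\ll R\gamma$. There are constants $c,C,M>0$ such that, with probability tending to one, some $g=a\hat f+b$ with $a\ne0$ satisfies
\begin{enumerate}[label=(\alph*)]
\item $Q(1<g\le M)\ge c\gamma$;
\item $Qg_t^2\le C\gamma+6t^2\gamma_m$ for every $t>0$;
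\item $Q|g_1|\le C(\sqrt{\gamma/R}+\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:Jf}, the bound $\hat J(k_{\hat f})\gtrsim\sqrt{R\gamma}$ implies
\begin{equation}\label{eq:score}
\hat v_X+w\hat v_Y\lesssim\frac{\hat\delta^2}{R\gamma},\qquad\hat\delta^2\gtrsim\lambda\sqrt{R\gamma}.
\end{equation}
Choose $a,b$ so that $\hP g=0$ and $\hQ g=4\gamma$. Then
\begin{equation}\label{eq:gvar}
\hP g^2+w\Var_{\hQ}g\lesssim\gamma/R.
\end{equation}
Inequality \eqref{eq:A2} and $Q\le2P$ now give (c) and $Qg_1^2\lesssim\gamma$. Another use of \eqref{eq:A2} gives $\hQ g_1^2\lesssim\gamma$.

We claim that $\hQ g^2\le C_1\gamma$ for a constant $C_1\ge1$. If $R=1/w$, this follows from \eqref{eq:gvar}. Otherwise $R=L^3/(n^3\lambda^2)$, and \eqref{eq:score} gives $|\hat\delta|\gtrsim\gamma$. Then $|g|\le4\gamma/|\hat\delta|\lesssim1$, so $g^2\lesssim g_1^2$ and the claim holds again. Together with \eqref{eq:A2}, the claim proves (b).

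For (a), we show that clipping removes a fixed fraction of $\hQ g$. We have
\begin{align*}
|\hP g_1|=|\hP(g-g_1)|&\le\hP g^2=o(\gamma),\\
|\hP g_1-Pg_1|&\le2\sqrt{\gamma\hP g^2}+2\gamma=(2+o(1))\gamma,\\
|Pg_1-Qg_1|&\le\eps Q|g_1|=o(\gamma),\\
|Qg_1-\hQ g_1|&\le2\sqrt{\gamma_m\hQ g_1^2}+2\gamma_m=o(\gamma).
\end{align*}
The third line uses (c), $\eps^2\ll R\gamma$ and $\eps\to0$. Thus $\hQ g_1\le3\gamma$. With $M=2C_1$,
\[
\gamma\le\hQ(g-g_1)\le\hQ\bigl(g\one\{g>1\}\bigr)\le M\hQ(1<g\le M)+C_1\gamma/M,
\]
so $\hQ(1<g\le M)\ge\gamma/(2M)$. Both $\hQ(g>1)$ and $\hQ(g>M)$ are $O(\gamma)$. By \eqref{eq:A3}, replacing $\hQ$ by $Q$ changes each by $o(\gamma)$, which proves (a).
\end{proof}

We will use the following form of the Littlewood--Offord inequality \citep{erdos}. Let $\xi_l$ be independent uniform signs, and suppose at least $K$ of the real numbers $c_l$ have $|c_l|\ge\tau>0$. Then $\sum_l\xi_lc_l$ lies in any given interval of length $u$ with probability $O((1+u/\tau)/\sqrt K)$.

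\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Condition on training data for which Lemma~\ref{lem:shape} holds, and run the test with the equivalent feature $g$. All estimates below are uniform over functions satisfying (a)--(c). Let $E=\{|g|>1\}$. By (b),
\[
Q(E)\le Q(|g|>1/2)\le4Qg_1^2\lesssim\gamma.
\]

\paragraph{Proof of (ii).}
Here $g$ takes two values. By (a) and the last display, $\hat f$ equals $\one_E$ or $1-\one_E$. The $\chi^2$ divergence between its laws under $P$ and $Q$ is $O(\eps^2\gamma)=o(1/n)$. The test data, seen through $\hat f$, are therefore within $o(1)$ in total variation of data drawn entirely from $Q$.

\paragraph{Proof of (i): coupling to the null.}
Let $P'$ be the distribution that agrees with $Q$ on $E$ and is proportional to $P$ outside $E$. The constant of proportionality is $1+O(\eps\gamma)$. Hence $\chi^2(P'\|P)\lesssim\eps^2\gamma=o(1/n)$, and replacing $P$ by $P'$ changes the power by $o(1)$. Also $|dP'/dQ-1|\le2\eps\one_{E^c}$.

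Couple each observation from $P'$ maximally with one from $Q$, independently, and keep the second sample unchanged. Let $z$ and $z^0$ be the resulting vectors of $N=n+m$ values of $g$, so that $z^0$ is i.i.d. Wherever they differ, both entries lie in $[-1,1]$. By (c), their distance $e=\|z-z^0\|_1$ satisfies
\[
\E e\le2n\eps Q|g_1|\lesssim\sqrt L\,\bigl(\eps\sqrt{n/R}+\eps\sqrt L\bigr)=o(\sqrt L).
\]
Choose $\eta\to0$ slowly enough that $\eta\sqrt L\to\infty$ and $\Pr(e\le\eta^3\sqrt L)\to1$.

\paragraph{Comparing two labellings.}
Let $\bar z$ be the pooled mean, $S_I=\sum_{i\in I}(z_i-\bar z)$, and $V_I=\sum_{i\in I}(z_i-\bar z)^2$. With $V$ the total centered sum of squares,
\[
U_I=\frac{S_I^2-V_I}{n(n-1)}+\frac{S_I^2-(V-V_I)}{m(m-1)}+\frac{2S_I^2}{nm}.
\]
So $U_I$ is an increasing affine function of $S_I^2-\kappa V_I$, for some $\kappa=\kappa(n,m)\in[0,1]$.

A uniformly random $I$ has $\E|I\cap I_0|=n^2/N=o(n)$. We may therefore fix $I$ with $|I_0\setminus I|\ge n/2$. Match $I_0\setminus I$ with $I\setminus I_0$ in pairs $(i_l,j_l)$, and put
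\[
H=\sum_l(z_{i_l}-z_{j_l}),\qquad G=S_{I_0}+S_I+2\kappa\bar z.
\]
Then $U_{I_0}-U_I$ is a positive multiple of
\begin{equation}\label{eq:Lambda}
\Lambda(z)=HG-\kappa\sum_l(z_{i_l}^2-z_{j_l}^2)
=\sum_l(z_{i_l}-z_{j_l})\bigl[G-\kappa(z_{i_l}+z_{j_l})\bigr].
\end{equation}
The coefficient of $z_i$ in the linear form $G$ is $\one\{i\in I_0\}+\one\{i\in I\}-2(n-\kappa)/N$, which lies in $[-1,2]$. From now on, evaluate $G$ and $H$ at $z^0$. The first form in \eqref{eq:Lambda} gives
\begin{equation}\label{eq:perturb}
|\Lambda(z)-\Lambda(z^0)|\le e|G|+2e|H|+2e^2+2e.
\end{equation}

\paragraph{The sizes of $H$ and $G$.}
After clipping at $t=\sqrt L/\eta$, the sum $H$ has mean zero. Chebyshev's inequality and (b) yield
\[
\Pr(|H|>t)\le2nQ(|g|>t)+\frac{2nQg_t^2}{t^2}\le\frac{4nQg_t^2}{t^2}\lesssim\eta^2+n\gamma_m\to0.
\]

Call a pair of indices \emph{active} if one of its values in $z^0$ lies in $(1,M]$ and the other in $[-1/2,1/2]$. By (a), each pair is active with probability $\gtrsim L/n$. Any fixed collection of at least $n/2$ disjoint pairs thus contains $\gtrsim L$ active pairs, with probability tending to one.

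To bound $G$ from below, temporarily match each $i_l$ with its own index outside $I_0\cup I$. This is possible since $r\to\infty$. The two coefficients of $G$ in each such pair differ by one. Condition on the unordered values in these pairs and on all other values. Then $G$ is a constant plus a sum with independent uniform signs, in which active pairs have coefficients of size at least $1/4$. The Littlewood--Offord inequality gives $\Pr(|G|<\eta\sqrt L)\to0$.

Hence, with probability tending to one, $e\le\eta^3\sqrt L$, $|G|\ge\eta\sqrt L$ and $|H|\le|G|/\eta^2$. On this event the right side of \eqref{eq:perturb} is at most $7\eta\sqrt L\,|G|$.

\paragraph{The sign is stable.}
Return to the pairs $(i_l,j_l)$, and condition instead on their unordered values and on all other values. This determines $G$, because its two coefficients in each pair are equal. The second form in \eqref{eq:Lambda} now writes $\Lambda(z^0)$ as a sum with independent uniform signs. When $|G|\ge\eta\sqrt L$, each active pair has a coefficient of size at least $(|G|-M-1)/2\ge|G|/4$. A second use of the Littlewood--Offord inequality gives
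\[
\Pr\bigl(|\Lambda(z^0)|\le7\eta\sqrt L\,|G|\bigr)\lesssim\frac{1+\eta\sqrt L}{\sqrt L}+o(1)\to0.
\]
So $\Lambda(z)$ and $\Lambda(z^0)$ have the same nonzero sign with probability tending to one, uniformly over our choices of $I$. Averaging over $I$ shows that $\E|\pv(z)-\pv(z^0)|\to0$. Since $z^0$ is i.i.d., for every $s>0$ we obtain
\[
\Pr(\pv(z)\le\alpha)\le\Pr(\pv(z^0)\le\alpha+s)+o(1)\le\alpha+s+o(1).\qedhere
\]
\end{proof}

\section{Proofs of Theorem~\ref{thm:upper} and Proposition~\ref{prop:worst}}\label{app:upper}

The two upper bounds begin in the same way. For the learned feature, write
\[
\tau=|\hat\delta|,\qquad s^2=\hat v_X+w\hat v_Y,\qquad v_P=\Var_P\hat f,\qquad v_Q=\Var_Q\hat f,
\]
and let $W=\hat v_X+\hat v_Y+v_P+v_Q\le1$. It suffices to prove
\begin{equation}\label{eq:goal}
\gamma W\ll\tau^2.
\end{equation}
Indeed, \eqref{eq:A4} then gives $|P\hat f-Q\hat f|=(1+o(1))\tau$, and Lemma~\ref{lem:power} applies conditionally on the training data. Applying \eqref{eq:A2} to centered versions of $\hat f$, we also have
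\begin{equation}\label{eq:vars}
v_P\lesssim\hat v_X+\gamma,\qquad v_Q\lesssim\hat v_Y+\gamma_m,\qquad\hat v_Y\lesssim v_Q+\gamma_m.
\end{equation}

Both upper bounds assume $\delta_*^2\gg\gamma$. By \eqref{eq:A4}, a feature with $|Pf-Qf|\ge\delta_*/2$ has empirical mean difference of order $\delta_*$, and so has score $\gtrsim\delta_*^2/(\delta_*+\lambda)$. Therefore
\[
\frac{\tau^2}{2\tau s+\lambda}\ge\hat J(k_{\hat f})\gtrsim\frac{\delta_*^2}{\delta_*+\lambda}.
\]
If $\lambda\ge\delta_*$, then $\tau^2\gtrsim\delta_*^2\gg\gamma$, which gives \eqref{eq:goal}. We may thus assume $\lambda<\delta_*$, in which case
\begin{equation}\label{eq:two}
s^2\lesssim\tau^2/\delta_*^2,\qquad\tau^2\gtrsim\lambda\delta_*.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Here $v_P\asymp v_Q$. Since $\delta_*^2\gg R\gamma$, \eqref{eq:two} gives $R\gamma s^2\ll\tau^2$ and $\lambda\sqrt{R\gamma}\ll\tau^2$.

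If $R<1/w$, then $R\ge L^3/(n^3\lambda^2)$, so $\gamma^2\lesssim\lambda\sqrt{R\gamma}\ll\tau^2$. By \eqref{eq:vars}, $W\lesssim s^2+\gamma$, and \eqref{eq:goal} follows.

If $R=1/w$, then $\hat v_X+\hat v_Y\le Rs^2$, and \eqref{eq:vars} gives $W\lesssim Rs^2+\gamma_m$. It remains to check that $\gamma\gamma_m\ll\tau^2$. Under the assumed lower bound on $\lambda$, we have $\gamma\gamma_m\lesssim\lambda\sqrt\gamma\ll\tau^2$. For a binary feature, $\hat v_X+\hat v_Y\ge\tau(1-\tau)$. Thus $\gamma\tau(1-\tau)\ll\tau^2$, which forces $\tau\gg\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:worst}]
For (i), \eqref{eq:two} and $\lambda\gtrsim\gamma^{3/2}$ give $\tau^2\gg\gamma^2$. If $R'=1/w$, then $W\lesssim R's^2+\gamma$ by \eqref{eq:vars}, and \eqref{eq:goal} follows from \eqref{eq:two}. Otherwise $R'\ge1/(n\lambda^2)$, so $\tau^2\gtrsim\lambda\delta_*\gg L/n$, which again gives \eqref{eq:goal}.

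For (ii), note that $r\ge R'\to\infty$. Let the first coordinate be Bernoulli, with mean $1/2+\delta$ under $P$ and $1/2$ under $Q$. Independently, let the second equal $1/2$ under $P$ and be Bernoulli with mean $1/2+c/\sqrt n$ under $Q$. Choose the constant $c>0$ so that $\Pr(Z^2\ge1+4c^2)>0.3$ for a standard normal $Z$.

The first coordinate has score $O_P(\delta)$. For the second, $\hat v_X=0$ and $\sqrt n\,|\hat\delta|\to c$ in probability. Hence $nU\to c^2$, and its score is
\[
\gtrsim\min\bigl\{(nw)^{-1/2},\ (n\lambda)^{-1}\bigr\}=\sqrt{R'/n}\gg\delta.
\]
The second coordinate is therefore selected with probability tending to one.

On the test data, $nU_{I_0}\to c^2$ as well. The pooled values are bounded and their variance tends to $1/4$. The central limit theorem for sampling without replacement \citep{hajek} then shows that the permutation law of $nU_I$ converges to that of $(Z^2-1)/4$. So $\pv\to\Pr(Z^2\ge1+4c^2)>\alpha$ in probability.
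\end{proof}

\section{Proof of collapse (Theorem~\ref{thm:collapse})}\label{app:collapse}

\begin{proof}
If every coordinate of $\phi$ is $\one_A$, then $k^\phi(x,y)=1-(1-e^{-\ell/2})(\one_A(x)-\one_A(y))^2$. Terms depending on at most one argument do not affect $U$, $\hat\zeta_X$ or $\hat\zeta_Y$. This kernel therefore has the score of a constant multiple of $k_{\one_A}$. By Proposition~\ref{prop:gap}, $\hat J(k^{\hat\phi})\gtrsim\sqrt{RL/n}$ with probability tending to one.

Let $\mathcal B$ be the union of the unit balls of the RKHSs of all the $k^\phi$. Its members have the form $F\circ\phi$, where $F$ lies in the unit ball of the Gaussian RKHS on $[0,1]^\ell$. Each such $F$ is bounded by one and is $1$-Lipschitz. That ball has log covering number $O(\log^{\ell+1}(1/t))$ at radius $t$ in the uniform norm \citep{zhou}. Covering $F$ and $\phi$ separately, we can apply Lemma~\ref{lem:mp} with $\bar\gamma\asymp L^{\ell+1}/n$, for both samples, to rescaled versions of
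\[
f,\quad|f-b|,\quad(f-b)^2\qquad(f\in\mathcal B,\ |b|\le1).
\]

Take $\tau=\|\hat\Delta\|$ and $f=\hat\Delta/\tau\in\mathcal B$ for the learned kernel, and let $\hat v=\Var_{\hP}f$. Then $\hP f-\hQ f=\tau$, $\hat\zeta_X=\tau^2\hat v$ and $U\le\tau^2$. The bound on the score gives $\hat v\lesssim\tau^2n/(RL)$. As in \eqref{eq:A2}, and because $Q\le2P$, we have
\[
\Var_{\hQ}f\lesssim\hat v+\bar\gamma,\qquad Q|f-\hP f|\lesssim\sqrt{\hat v}+\bar\gamma.
\]
Consequently
\[
\tau\le|\hP f-Pf|+|Pf-Qf|+|Qf-\hQ f|
\lesssim(\sqrt{\bar\gamma}+\eps)\sqrt{\hat v}+\bar\gamma=o(\tau)+\bar\gamma,
\]
where the last step uses $R\gg L^\ell$ and $\eps^2\ll RL/n$. Hence $\tau\lesssim\bar\gamma$.

The score is positive, so \eqref{eq:U} gives $\tr\hat C_X\le n\tau^2\lesssim L^{2\ell+2}/n$. Since $\hat\phi$ is bounded,
\[
\tr\hat C_X=\frac1{n^2}\sum_{i,j}\bigl(1-k^{\hat\phi}(X_i,X_j)\bigr)\asymp\sum_a\Var_{\hP}\hat\phi_a.
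\]
Now \eqref{eq:A2} and $Q\le2P$ prove the first claim.

If $\hat\phi$ takes values in a fixed finite set, the first claim shows that it is constant outside a set of $Q$-probability $O(L^{2\ell+2}/n)$. The $\chi^2$ divergence between its laws under $P$ and $Q$ is then $O(\eps^2L^{2\ell+2}/n)=o(1/n)$. We conclude as in Theorem~\ref{thm:lower}(ii).
\end{proof}

\section{Proof of the consistency threshold (Theorem~\ref{thm:pop})}\label{app:pop}

\begin{proof}
We have $Pf_w-Qf_w=T_w\ge T_1>0$ and $Pf_w^2+wQf_w^2=T_w$. For $w=1$, Lemma~\ref{lem:power} immediately gives consistency for every $m(n)$.

\paragraph{Sufficiency.}
Define
\[
\theta(w)=\frac{wQf_w^2}{T_w^2}=\frac1{T_w^2}\int\frac{(p-q)^2}{p+wq}\cdot\frac{wq}{p+wq}\le\frac1{T_w}.
\]
We claim that $\theta(w)\to0$ as $w\to0$. This is clear if $T_w\to\infty$. Otherwise $(p-q)^2/p$ is integrable by monotone convergence, and the claim follows by dominated convergence. For $w=1/r$,
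\[
\frac{\Var_Pf_w+\Var_Qf_w}{nT_w^2}\le\frac1{nT_1}+\frac rn\,\theta(1/r).
\]
If $r=O(n)$, the last term tends to zero: use boundedness of $\theta$ when $r\le\sqrt n$, and the claim when $r>\sqrt n$. Lemma~\ref{lem:power} gives consistency.

\paragraph{Necessity.}
Suppose $r/n$ is unbounded. Set $r_0=100$, and choose a subsequence of sample sizes $(n_j,m_j)$, with ratios $r_j$, such that
\[
n_1\ge100,\qquad n_{j+1}\ge2^jm_j,\qquad r_j\ge jn_jr_{j-1}.
\]
Since $1-\frac32e^{-1/2}>0.09$, there is $\nu\in(0,1/2)$ for which a Poisson variable of mean $\nu$ is at least two with probability greater than $\alpha$.

Give each integer $j\ge1$ the masses $q_j=\nu/n_j$ and $p_j=q_j/r_j$. Both sequences sum to less than $0.01$. Split the remaining mass between the points $-1$ and $0$, in proportions $99:1$ under $P$ and $1:99$ under $Q$. The total variation distance is then above $0.9$, and $q_i/p_i\le r_{j-1}$ for all $i<j$.

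At stage $j$, the feature $f=f_{1/r_j}$ has $f(j)=-(r_j-1)/2$, and $|f(i)|\le r_{j-1}$ for $i<j$. The equivalent feature $g=f/f(j)$ thus has
\[
g(j)=1,\qquad\max_{i<j}|g(i)|=o(1/n_j).
\]
With probability tending to one, neither sample contains a point above $j$, the first contains no copy of $j$, and the second contains $(1+o(1))\nu r_j$ copies.

Condition on this event. The number $K$ of copies of $j$ in a uniformly random $n_j$-subset $I$ is hypergeometric, and converges in law to a Poisson variable of mean $\nu$. For each fixed value of $K$, the numerator of \eqref{eq:Jf} gives
\[
n_j^2U_I=(K-\nu)^2-K+o(1),\qquad n_j^2U_{I_0}=\nu^2+o(1).
\]
The difference is $K(K-2\nu-1)+o(1)$, which is eventually positive for each $K\ge2$. Hence $\pv>\alpha$ for all large $j$ on this event, and the power tends to zero along the subsequence.
\end{proof}

\end{document}
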